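# Fast heterogeneous learning and extensive chaos in congestion games with parallel resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population whose members run Multiplicative Weights from different beliefs and at different rates is known to become Li-Yorke chaotic, for large rates, in asymmetric linear congestion games with two resources. We extend this theorem to $m$ parallel resources with continuous, strictly increasing costs that vanish at zero load, and we measure the chaos. Fix any fully mixed beliefs and let the rates tend to infinity pointwise. If $m\ge3$, or if $m=2$ and the costs at full load differ, the dynamics eventually has periodic orbits of all periods and is Li-Yorke chaotic. The lower limit of its topological entropy is at least $(m-1)\log2-O(m^{-1/2})$ in every game, and at least $(m-1)\log 2$ in a generic game and in almost every linear game. These bounds hold already for the macroscopic entropy, in which the rates tend to infinity before the resolution tends to zero. For that quantity the constant $(m-1)\log2$ is optimal, and $\log(2^m-1)$ is an upper bound. For each linear game with two resources we find the best asymptotic lower bound for the topological entropy itself. In the symmetric one, where homogeneous populations are never chaotic, we construct heterogeneous populations with entropy tending to infinity.

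## 1. Introduction

Population games describe the interaction of many small agents, and congestion games are among their best understood examples [19]. The equilibrium flow is essentially unique, and cautious learning approaches it [12, 13]. Learning in games need not settle down, however [10, 20]. In congestion games, Multiplicative Weights Update (MWU) with a large constant step produces cycles and Li-Yorke chaos [18, 7]. With two resources, chaos also occurs for other regularizers [2], for adaptive rates [22] and for risk-sensitive agents [16]. The attracting cycles and invariant measures of the two-resource map are studied in [4, 5].

Two earlier results are closest to ours. Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [3] let each type of agent have its own belief and its own learning rate. For two resources with different linear costs, they prove that rates tending to infinity pointwise force periodic orbits of all periods and Li-Yorke chaos [3, Theorem 3.7]. Chotibut, Falniowski, Misiurewicz and Piliouras [7, Theorem B.1] obtain these conclusions, and positive topological entropy, for a homogeneous population on any number of resources with linear costs, two identical resources excepted. Both arguments rest on one-dimensional dynamics. The second one uses an invariant segment on which the two-resource map reappears. At large rates that map has entropy at most $\log 2$, so the segment cannot show whether more resources bring more chaos.

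We show that they do, at the rate of one bit per resource per round. Our setting has $m$ parallel resources with continuous, strictly increasing costs vanishing at zero. The beliefs are arbitrary and fully mixed, and the rates tend to infinity pointwise. We prove the conclusion of [3, Theorem 3.7] for every such game, except when there are two resources with equal costs at full load. In a generic game, the number of distinguishable histories of length $n$ grows at an exponential rate that is asymptotically at least that of $2^{(m-1)n}$. A slightly weaker bound holds in every game. At any fixed resolution the rate is asymptotically at most that of $(2^m-1)^n$. To our knowledge, entropy bounds growing with $m$ are new even for a homogeneous population with linear costs.

The proof starts from infinitely fast learning, where only resources with the least cumulative cost are used. We run this limit backward in time. On a suitable set of states, the predecessors of a state correspond to the winning coalitions of a weighted majority game on the resources. Barring draws, exactly half of all coalitions win. A fixed point argument then turns closed paths of the limit into periodic orbits of the population.

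Several ingredients have precedents. The passage to cumulative costs follows [3], and the comparison of the two-resource map with a rotation is the subject of [4]. Continuing orbits from a multivalued limit is in the spirit of anti-integrability [1], and our closed paths resemble snap-back orbits [15]. We count draws as Erdős did in the Littlewood–Offord problem [8]. Our fixed point map borrows the price adjustment device of general equilibrium theory [9].

## 2. Model

A unit mass of agents chooses among resources $[m]=\{1,\dots,m\}$, where $m\ge2$. Let $\Delta$ be the simplex of probability vectors on $[m]$, and $\Delta^\circ$ the set of those with all coordinates positive. A *game* is a vector $c=(c_1,\dots,c_m)$ of continuous, strictly increasing functions $c_i\colon[0,1]\to\mathbb R$ with $c_i(0)=0$. A flow $x\in\Delta$ produces the costs $c(x)=(c_i(x_i))_{i\in[m]}$. The set $\mathcal C_m$ of games carries the uniform metric. It is a $G_\delta$ subset of a Banach space, hence a Baire space.

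A game is *linear* if $c_i(x_i)=Cx_i/b_i$, with $C>0$ and $(b_1,\dots,b_m)\in\Delta^\circ$. This vector is its equilibrium flow. "Almost every linear game" refers to Lebesgue measure on $\Delta^\circ$.

As in [3], the types of agents form a probability space $(\Omega,\mu)$, and their learning rates are given by a measurable function $a\colon\Omega\to(0,\infty)$. A state of the population is a measurable function $\zeta\colon\Omega\to\Delta^\circ$. The space $M(\Omega,\Delta^\circ)$ of states has the topology of pointwise convergence. One round of MWU is the map

$$F_a(\zeta)_i(\omega)=\frac{\zeta_i(\omega)e^{-a(\omega)c_i(x_i)}}{\sum_j\zeta_j(\omega)e^{-a(\omega)c_j(x_j)}},\qquad x=\int\zeta\,d\mu. \tag{1}$$

A common factor in the costs can be moved into $a$, so we normalize it as convenient. The model of [3] is the case $m=2$, $c_1(x_1)=(1-b)x_1$, $c_2(x_2)=bx_2$.

We use two notions of chaos for a continuous map $G$ of a metric space into itself.

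**Definition 1** (Li-Yorke chaos [14]). A set is *scrambled* if any two distinct points $s,s'$ of it satisfy
$$\liminf_{n\to\infty}\operatorname{dist}(G^ns,G^ns')=0<\limsup_{n\to\infty}\operatorname{dist}(G^ns,G^ns').$$
The map is *Li-Yorke chaotic* if it has an uncountable scrambled set.

**Definition 2** (Entropy). Let $\operatorname{sep}(X,n,\varepsilon)$ be the largest size of a subset of $X$ in which any two distinct points satisfy $\operatorname{dist}(G^ts,G^ts')>\varepsilon$ for some $0\le t<n$. The *entropy at resolution* $\varepsilon$ and the *topological entropy* are
$$h_\varepsilon(G)=\sup_X\limsup_{n\to\infty}\frac1n\log\operatorname{sep}(X,n,\varepsilon),\qquad h(G)=\sup_{\varepsilon>0}h_\varepsilon(G),$$
where $X$ ranges over compact sets with $G(X)\subset X$.

Positive entropy is the stronger property: a continuous surjection of a compact metric space with positive topological entropy is Li-Yorke chaotic [6]. "Period" always means least period.

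## 3. Analysis

All proofs are in the Supplementary Information at the end of the paper.

**Topological conjugacy.** Agents react only to differences of cumulative costs. We therefore work in $V=\mathbb R^m/\mathbb R(1,\dots,1)$, with the norm $\|s\|=\max_is_i-\min_is_i$. Fix beliefs $\xi\in M(\Omega,\Delta^\circ)$, and for $s\in V$ put

$$(\xi_{a,s})_i(\omega)=\frac{\xi_i(\omega)e^{-a(\omega)s_i}}{\sum_j\xi_j(\omega)e^{-a(\omega)s_j}},\qquad \Phi_a(s)=\int\xi_{a,s}\,d\mu,\qquad G_a(s)=s+c(\Phi_a(s)). \tag{2}$$

**Lemma 3.1.** *The map $s\mapsto\xi_{a,s}$ is a homeomorphism of $V$ onto a set of states containing $\xi$, and $F_a(\xi_{a,s})=\xi_{a,G_a(s)}$.*

In the model of [3], the coordinate $s_1-s_2$ turns $G_a$ into the map of the real line studied there.

**The limit of fast learning.** Call a continuous map $\Phi\colon V\to\Delta$ *$\delta$-greedy* if $\Phi_i(s)\le\delta$ whenever $s_i\ge\min s+\delta$. This is the only feature of the population that our general bounds use.

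**Lemma 3.2.** *If $a_k\to\infty$ pointwise and $\delta>0$, then $\Phi_{a_k}$ is $\delta$-greedy for all large $k$.*

In the limit, the flow is confined to the resources with the least cumulative cost, but it can be split among them in any way. For $p,v\in V$ we write
$$p\to v\quad\text{if } v=p+c(x)\text{ for some }x\in\Delta\text{ with }\operatorname{supp}x=\operatorname{argmin}p,$$
and call $p$ a *predecessor* of $v$. A *loop of length $n$* is a sequence $0=p_0\to p_1\to\dots\to p_n=0$, which may also visit $0$ in between. Put
$$K=\{v\in V:0\to v\},\qquad D_m=\left\lceil 2^{m-1}-\frac12\binom m{\lfloor m/2\rfloor}\right\rceil .$$
Thus $D_2=1$, $D_3=3$, $D_4=5$, $D_5=11$. In general $D_m\ge2^{m-2}$ and $\log D_m=(m-1)\log2-O(m^{-1/2})$. For a vector $w$ and a set $A\subset[m]$ we write $w(A)=\sum_{i\in A}w_i$.

**Lemma 3.3.** *The set $K$ contains $0$. For every $v\in K$ there are positive weights $w_1,\dots,w_m$ with sum $2$ such that $p\mapsto\operatorname{argmin}p$ is a bijection from the predecessors of $v$ in $K$ onto the sets $A$ with $w(A)>1$. The number of these predecessors lies between $D_m$ and $2^{m-1}$. It equals $2^{m-1}$ if no set has weight exactly $1$.*

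**Definition 3.** A game is *nonresonant* if for every $n$ there are $2^{(m-1)n}$ paths $p_n\to\dots\to p_1\to0$ with all $p_j\in K$.

**Proposition 3.4.** *The nonresonant games form a dense $G_\delta$ subset of $\mathcal C_m$. A linear game is nonresonant whenever $b_1,\dots,b_{m-1}$ are algebraically independent over $\mathbb Q$. In particular, almost every linear game is nonresonant.*

**Example 1.** Let $m=3$ and $c_i(x_i)=3x_i$. The weights at $0$ are $(\frac23,\frac23,\frac23)$, so the three pairs and the full set win. The pair $\{1,2\}$ gives the loop $0\to(0,0,\frac32)\to0$, with flows $(\frac16,\frac16,\frac23)$ and $(\frac12,\frac12,0)$. At $(0,0,\frac32)$ the weights are $(\frac12,\frac12,1)$. This point has only three predecessors in $K$, so the game is resonant.

A sufficiently greedy population can follow loops in any order.

**Proposition 3.5.** *Fix a game, a finite set $\mathcal L$ of loops, and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $\Phi$ be $\delta$-greedy, let $G(s)=s+c(\Phi(s))$, and let $p_0\to\dots\to p_N$ be any concatenation of loops from $\mathcal L$. Then there is $s\in V$ with $G^N(s)=s$ and $\|G^t(s)-p_t\|\le\varepsilon$ for $0\le t\le N$.*

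**Dependence on the learning rate.** Given a game, beliefs $\xi$, and rates $a_k\to\infty$ pointwise, define the lower and upper *macroscopic entropies*
$$H^-=\lim_{\varepsilon\to0}\liminf_{k\to\infty}h_\varepsilon(G_{a_k}),\qquad H^+=\lim_{\varepsilon\to0}\limsup_{k\to\infty}h_\varepsilon(G_{a_k}).$$
The limits in $\varepsilon$ exist by monotonicity. These quantities count only differences between histories that remain visible as the rates grow. Since $h_\varepsilon\le h$, we have $H^-\le\liminf_kh(G_{a_k})$. Our main result is the following.

**Theorem 3.6.** *Let $c\in\mathcal C_m$ and $\xi\in M(\Omega,\Delta^\circ)$, and let the measurable functions $a_k\colon\Omega\to(0,\infty)$ tend to infinity pointwise.*

*(a) Suppose that $m\ge3$, or that $m=2$ and $c_1(1)\ne c_2(1)$. Then for all large $k$ the map $G_{a_k}$ has periodic orbits of all periods and is Li-Yorke chaotic.*

*(b) In every game, $\ \liminf_{k}h(G_{a_k})\ge H^-\ge\log D_m$.*

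*(c) In every nonresonant game, $\ \liminf_{k}h(G_{a_k})\ge H^-\ge(m-1)\log2$.*

For $m=2$ and linear costs, part (a) is Theorem 3.7 of [3]. The chaos is visible in the behavior of each type of agent.

**Corollary 3.7.** *Under the assumptions of Theorem 3.6(a), for all large $k$ the map $F_{a_k}$ has periodic orbits of all periods. Moreover, there is an uncountable set of states such that, for any two distinct members $\zeta,\zeta'$ and every type $\omega$, the distance between $F_{a_k}^n(\zeta)(\omega)$ and $F_{a_k}^n(\zeta')(\omega)$ has lower limit zero and positive upper limit.*

**Sharpness.** The next theorem confines the macroscopic entropy of a nonresonant game to a window of less than one bit, and shows that both ends of the window are approached.

**Theorem 3.8.** *Let $c$, $\xi$ and $(a_k)$ be as in Theorem 3.6.*

*(a) In every game, $H^+\le\log(2^m-1)$.*

*(b) In a linear game with $b_1>1/2$,*
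$$H^+\le(m-1)\log2-b_1\log b_1-(1-b_1)\log(1-b_1).$$

*(c) There is an absolute constant $m_0$ such that, in the linear game with $m\ge m_0$ identical resources, $H^-\ge m\log2-2/m$.*

There are nonresonant linear games with $b_1$ arbitrarily close to $1$. Hence, for each $m$, the constant in the bound for $H^-$ in Theorem 3.6(c) cannot be increased.

**Example 2.** With ten resources, $\log386\le H^-\le H^+\le\log1023$ for every game and all beliefs. In a nonresonant game, $386$ can be replaced by $512$.

**Two resources.** In the setting of [3] we can find the best asymptotic lower bound for the topological entropy itself, game by game. For $q\ge2$ let $\lambda_q$ be the positive root of $\sum_{j=1}^{q-1}\lambda^{-j}=1$. Then $\lambda_2=1$, $\lambda_3$ is the golden ratio, and $\lambda_q$ increases to $2$. Put $\lambda(b)=\lambda_q$ if $b$ is rational with reduced denominator $q$, and $\lambda(b)=2$ if $b$ is irrational.

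**Theorem 3.9.** *Let $c\in\mathcal C_2$ and $b=c_2(1)/(c_1(1)+c_2(1))$. For all beliefs $\xi$ and all rates $a_k\to\infty$ pointwise,*
$$\liminf_{k\to\infty}h(G_{a_k})\ge H^-\ge\log\lambda(b).$$
*If the game is linear and there is only one type, then $\lim_{a\to\infty}h(G_a)=\log\lambda(b)$.*

In a linear game with two resources, therefore, heterogeneity never lowers the limiting entropy. It can raise it without bound. We show this for $b=1/2$, the case left out of [3, Theorem 3.7], in which every orbit of a homogeneous population tends to an orbit of period one or two [7, Theorem 3.6].

**Theorem 3.10.** *In the linear game with two identical resources there are a type space, beliefs $\xi$, and rates $a_k\to\infty$ uniformly, such that $h(G_{a_k})\to\infty$.*

By Theorem 3.8(a), this unbounded growth takes place at vanishing scales. In particular, $H^+$ cannot be replaced by $\limsup_kh(G_{a_k})$ in that theorem.

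## 4. Discussion

On parallel resources with costs vanishing at zero load, the chaos caused by fast learning is extensive: its macroscopic entropy is $m\log 2+O(1)$, whatever the beliefs and however unevenly the rates grow. Its source is the freedom to choose which resources are tied for the lowest cumulative cost in each round. Since only greediness is used, Theorems 3.6 and 3.8 hold for any sequence of continuous response maps satisfying the conclusion of Lemma 3.2.

Like those of [3], our results are topological and do not describe Lebesgue typical orbits. Indeed, for a homogeneous population, two linear resources, rational $b$ and large rates, almost every orbit tends to a cycle [4].

Three questions remain open here. For $m\ge3$ we have no upper bound on the full topological entropy of a homogeneous population that is uniform in the rate. We do not know whether $H^-=H^+$ in a generic game. Finally, our count uses both the parallel structure and the condition $c_i(0)=0$, and we do not know what replaces it in general networks.

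## Supplementary Information

### S1. Conjugacy and greediness

*Proof of Lemma 3.1.* For each $\omega$, the map $s\mapsto\xi_{a,s}(\omega)$ is a homeomorphism from $V$ onto $\Delta^\circ$, with inverse $y\mapsto\big(a(\omega)^{-1}\log(\xi_i(\omega)/y_i)\big)_i$. Also $\xi_{a,0}=\xi$. This proves the first claim. Substituting $\xi_{a,s}$ into (1) adds $c(\Phi_a(s))$ to $s$ in the exponents, which proves the second. ∎

*Proof of Lemma 3.2.* Each $\Phi_a$ is continuous by dominated convergence. If $s_i\ge\min s+\delta$, keep only a term with minimal $s_j$ in the denominator in (2). This gives
$$(\Phi_{a_k})_i(s)\le\int\min\left\{1,\frac{e^{-\delta a_k(\omega)}}{\min_j\xi_j(\omega)}\right\}d\mu(\omega).$$
The right side does not depend on $s$ or $i$, and it tends to $0$ by dominated convergence. ∎

### S2. Predecessors

Extend each $c_i$ to an increasing homeomorphism of $\mathbb R$, and let $f_i$ be its inverse. The relation $\to$ does not depend on the extension. For nonempty $A\subset[m]$ and $v\in\mathbb R^m$, let $L_A(v)$ be the unique solution $L$ of
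$$\sum_{i\in A}f_i(v_i-L)=1.$$
Define
$$P_A(v)_i=\begin{cases}L_A(v),&i\in A,\\ v_i,&i\notin A,\end{cases}\qquad X_A(v)_i=\begin{cases}f_i(v_i-L_A(v)),&i\in A,\\0,&i\notin A.\end{cases}$$

The function $L_A$ is nondecreasing in $v$, and adding a constant to all coordinates of $v$ adds that constant to $L_A(v)$. Hence
$$\min(v-v')\le L_A(v)-L_A(v')\le\max(v-v').$$
It follows that $P_A\colon V\to V$ and $X_A\colon V\to\mathbb R^m$ are well defined and continuous, and that
$$\|P_A(v)-P_A(v')\|\le\|v-v'\|,\qquad v=P_A(v)+c(X_A(v)),\qquad P_{[m]}\equiv0. \tag{3}$$

Suppose that $x\in\Delta$ and $A=\operatorname{supp}x\subset\operatorname{argmin}p$. Then $L=\min p$ solves the equation defining $L_A(p+c(x))$, so
$$p=P_A(p+c(x)). \tag{4}$$

Call $A$ *admissible at $v$* if $L_A(v)<\min v$. This is an open condition on $v$. When it holds, $X_A(v)\in\Delta$ and $\operatorname{supp}X_A(v)=A=\operatorname{argmin}P_A(v)$, so $P_A(v)\to v$. Conversely, let $v=p+c(x)$ with $\operatorname{supp}x=\operatorname{argmin}p=A$. Then $L_A(v)=\min p<\min v$, and $p=P_A(v)$ by (4).

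Thus the predecessors of $v$ are exactly the points $P_A(v)$ with $A$ admissible at $v$, and distinct sets give distinct points. Taking $A=[m]$, we obtain
$$K=\Big\{v:\sum_if_i(v_i-\min v)<1\Big\}. \tag{5}$$

*Proof of Lemma 3.3.* By (5), $0\in K$. Fix $v\in K$ and put $g_A(L)=\sum_{i\in A}f_i(v_i-L)$, with $g_\emptyset=0$. For nonempty $A$ this function is strictly decreasing, and $g_A(\min v)\le g_{[m]}(\min v)<1$. So every nonempty set is admissible at $v$.

Let $L^*$ solve $g_{[m]}(L^*)=2$. Then $L^*<\min v$, so the weights $w_i=f_i(v_i-L^*)$ are positive, and they sum to $2$. Using (5) and $g_A(L_A(v))=1$, we get
$$P_A(v)\in K\iff g_{A^c}(L_A(v))<1\iff g_{[m]}(L_A(v))<2\iff L_A(v)>L^*\iff w(A)>1.$$
This proves the bijection.

In each of the $2^{m-1}$ pairs $\{A,A^c\}$, either exactly one set has weight greater than $1$, or both have weight $1$. Since the weights are positive, no set of weight $1$ properly contains another. By Sperner's theorem [21], a family of subsets of $[m]$ with this property has at most $\binom m{\lfloor m/2\rfloor}$ members. The bounds follow. ∎

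We record a consequence of the proof. For $v\in K$ and a proper nonempty set $A$,
$$w(A)=1\iff L_A(v)=L_{A^c}(v). \tag{6}$$
Indeed, each side holds exactly when $L_A(v)$ and $L_{A^c}(v)$ both equal $L^*$.

### S3. Nonresonant games

*Proof of Proposition 3.4.* A point on a path ending at $0$ has the form $v=P_{B_r}\circ\dots\circ P_{B_1}(0)$ with $r\ge0$. Since $P_{[m]}\equiv0$, we may take all the $B_j$ proper. By Lemma 3.3 and (6), the game is nonresonant provided that
$$R:=L_A(v)-L_{A^c}(v)\ne0 \tag{7}$$
for every $r\ge0$ and all proper nonempty sets $A,B_1,\dots,B_r$. These are countably many conditions.

*Linear games.* Take $f_i(u)=b_iu$ and work in $\mathbb R^m$, starting from the zero vector. We have
$$L_B(y)=\frac{\sum_{i\in B}b_iy_i-1}{b(B)}. \tag{8}$$
With $b_m=1-b_1-\dots-b_{m-1}$, this makes $v$, $L_A(v)$ and $R$ rational functions of $b_1,\dots,b_{m-1}$ with rational coefficients. It suffices to show that $R$ is not the zero function.

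Each $P_B$ lowers $\sum_ib_iy_i$ by exactly $1$. So $\sum_ib_iv_i=-r$, and
$$b(A)L_A(v)+b(A^c)L_{A^c}(v)=-r-2.$$
If $R$ were the zero function, then $L_A(v)$ would be identically $-r-2$. This would be an identity of rational functions, so we could evaluate it outside the simplex.

Take $b=(\tau,\dots,\tau,1-(m-1)\tau)$ and let $\tau\to\infty$. For a proper nonempty set $B$, the sum $b(B)$ equals $|B|\tau$ or $1-(m-|B|)\tau$. Hence $1/b(B)\to0$, while all the ratios $b_i/b(B)$ stay bounded. By (8) and induction on $r$, we get $v\to0$ and $L_A(v)\to0$. This contradicts $L_A(v)=-r-2$.

So all the conditions (7) hold when $b_1,\dots,b_{m-1}$ are algebraically independent. The remaining vectors lie in countably many algebraic hypersurfaces, which form a null set.

*Density.* Every game can be approximated by games whose $f_i$ are polynomials with $f_i(0)=0$ and $f_i'>0$ on $\mathbb R$. To see this, approximate $f_i$ on a large compact interval by an increasing $C^1$ function. Then approximate the derivative of that function by a positive constant plus the square of a polynomial, and integrate from $0$.

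Given such polynomials, choose $b$ with $b_1,\dots,b_{m-1}$ algebraically independent, and put
$$f_i^\tau(u)=(1-\tau)f_i(u)+\tau b_iu,\qquad 0\le\tau\le1.$$
These are bijections of $\mathbb R$ with positive derivative. By the analytic implicit function theorem, each $R$ is a real analytic function of $\tau\in[0,1]$. It is nonzero at $\tau=1$, so it has finitely many zeros. Hence all but countably many $\tau$ give a nonresonant game. Letting $\tau\to0$ through such values proves density.

*The $G_\delta$ property.* Extend all costs with slope $1$ outside $[0,1]$. Then $f_i(u)$ and $L_B(y)$ depend continuously on the game and on their arguments, jointly. The paths in Definition 3 correspond to the words $(B_1,\dots,B_n)$ for which $P_{B_j}\circ\dots\circ P_{B_1}(0)\in K$ for all $j\le n$. By (5), each word has this property for an open set of games. There are never more than $2^{(m-1)n}$ such words, so the games attaining this number form an open set. Now intersect over $n$. ∎

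### S4. From loops to orbits

*Proof of Proposition 3.5.* *Constants.* Let $\ell$ be the greatest length of a loop in $\mathcal L$. Only finitely many steps $p\to p'$ occur in these loops. So there are $\rho,\gamma>0$ such that, for each such step, the set $A=\operatorname{argmin}p$ is admissible at every $v$ with $\|v-p'\|\le\rho$, and for these $v$
$$X_A(v)_i\ge\gamma\quad(i\in A),\qquad v_i-L_A(v)\ge\gamma\quad(i\notin A). \tag{9}$$
Choose $\eta>0$ with $3\ell\eta\le\min\{\rho,\varepsilon\}$ and $\eta\le\gamma/2$. Then choose $\delta>0$ with $\delta\le\eta/m$ and $(m+1)\delta<\gamma$, so small that
$$\|c(x)-c(y)\|\le\eta\quad\text{whenever }x,y\in\Delta\text{ and }\max_i|x_i-y_i|\le m\delta. \tag{10}$$
These constants do not depend on the concatenation.

*The fixed point map.* Read the indices $t$ modulo $N$. Let $A_t=\operatorname{argmin}p_t$, and let $n_t\le\ell-1$ be the least $j\ge0$ with $p_{t+j}=0$. Let $\Sigma_t$ be the simplex of nonnegative vectors in $\mathbb R^m$ that are supported in $A_t$ and have sum $\eta$. Consider the compact convex set $Q$ of tuples $(v_t,u_t)_{t}$ with
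$$v_t\in V,\qquad\|v_t-p_{t+1}\|\le3(n_{t+1}+1)\eta,\qquad u_t\in\Sigma_t.$$
The radii are at most $\rho$, so (9) applies to $A_t$ and $v_t$. For such a tuple put
$$s_t=P_{A_t}(v_t)+u_t,\qquad z_t=\Phi(s_t)-X_{A_t}(v_t).$$
We claim that
$$\|s_t-p_t\|\le(3n_t+1)\eta\le\varepsilon. \tag{11}$$
If $p_t=0$, then $s_t=u_t$ by (3), and $\|u_t\|\le\eta$. Otherwise $n_t=n_{t+1}+1$, and (11) follows from $p_t=P_{A_t}(p_{t+1})$ and the Lipschitz bound in (3).

Let $\pi$ be the radial retraction of $V$ onto the closed ball of radius $2\eta$ about $0$, and let $\Pi_t$ be the Euclidean projection of $\mathbb R^m$ onto $\Sigma_t$. Define
$$v_t'=s_{t+1}-\pi\big(G(s_t)-v_t\big),\qquad u_t'=\Pi_t(u_t+z_t).$$
By (11), $\|v_t'-p_{t+1}\|\le(3n_{t+1}+1)\eta+2\eta$. So this is a continuous map of $Q$ into itself. By Brouwer's theorem it has a fixed point, which we now consider.

*The fixed point is an orbit.* Fix $t$, and drop it from the notation $A_t,s_t,v_t,u_t,z_t$. For $i\notin A$, (9) gives $s_i-\min s\ge\gamma-\eta\ge\delta$, so $0\le z_i\le\delta$. The coordinates of $z$ sum to zero, so $-m\delta\le z(A)\le0$.

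The equation $u=\Pi_t(u+z)$ means that $u$ maximizes $\langle z,\cdot\rangle$ on $\Sigma_t$. Therefore
$$u_i>0\ \Longrightarrow\ z_i=\max_{j\in A}z_j\ge-m\delta. \tag{12}$$
Choose $i\in A$ with $u_i\ge\eta/m\ge\delta$, and suppose that $u_j=0$ for some $j\in A$. Then $s_i\ge s_j+\delta$. Greediness and (9) give $z_i\le\delta-\gamma<-m\delta$, contradicting (12).

So $u_j>0$ for all $j\in A$. By (12), the numbers $z_j$ with $j\in A$ are equal, and hence they lie in $[-m\delta,0]$. Now (3) and (10) give
$$\|G(s)-v\|=\|u+c(\Phi(s))-c(X_A(v))\|\le2\eta.$$
Thus $\pi$ fixes $G(s_t)-v_t$, and the equation $v_t'=v_t$ becomes $G(s_t)=s_{t+1}$. By (11), the point $s_0$ is as required. ∎

**Lemma S1.** *Suppose that a game has $M$ distinct loops of length $\ell$, and let $a_k\to\infty$ pointwise. Then $H^-\ge\ell^{-1}\log M$. Moreover, for all large $k$ there is a compact set $X$ with $G_{a_k}(X)=X$ on which the topological entropy is at least $\ell^{-1}\log M$.*

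*Proof.* Choose $\varepsilon$ so that distinct points occurring in these loops are more than $3\varepsilon$ apart. By Lemma 3.2, Proposition 3.5 applies to $G_{a_k}$ for all large $k$. Let $X$ be the closure of the union of the periodic orbits that it provides. This set is bounded, hence compact, and $G_{a_k}(X)=X$. The $M^j$ concatenations of $j$ loops give $\operatorname{sep}(X,j\ell,\varepsilon)\ge M^j$. Since $\varepsilon$ does not depend on $k$, both claims follow. ∎

*Proof of Theorem 3.6.* Put $D=2^{m-1}$ if the game is nonresonant, and $D=D_m$ otherwise. By Lemma 3.3 and Definition 3, there are at least $D^n$ paths $p_n\to\dots\to p_1\to0$ in $K$. Since $0\to p_n$, each of them closes up to a loop of length $n+1$. Lemma S1 gives $H^-\ge\frac n{n+1}\log D$. Letting $n\to\infty$ proves (b) and (c).

For (a), we first check that $0$ has a predecessor $p\ne0$ in $K$. If $m\ge3$, this holds because $D_m\ge2$. If $m=2$, then $L_{\{i\}}(0)=-c_i(1)$, so it follows from (6) and Lemma 3.3.

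Apply Proposition 3.5 to the loops $0\to0$ and $0\to p\to0$, with $\varepsilon<\|p\|/2$. By Lemma 3.2, its conclusion holds for all large $k$. The first loop gives a fixed point. For $N\ge2$, concatenate the second loop with $N-2$ copies of the first. The resulting periodic orbit comes within $\varepsilon$ of $p$ exactly once in $N$ steps, so its period is $N$.

Finally, apply Lemma S1 to the loops $0\to0\to0$ and $0\to p\to0$. For large $k$ it gives a compact set $X=G_{a_k}(X)$ with positive entropy. By [6], $X$ contains an uncountable scrambled set. ∎

*Proof of Corollary 3.7.* The conjugacy of Lemma 3.1 preserves periods. For every $\omega$, the map $s\mapsto\xi_{a_k,s}(\omega)$ is a homeomorphism of the compact set $X$ onto its image, so it and its inverse are uniformly continuous. Hence the states $\xi_{a_k,s}$, with $s$ in the scrambled set, have the stated property. ∎

### S5. Upper bounds

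*Proof of Theorem 3.8(a),(b).* *An absorbing set.* Write $\bar s$ for the mean of the coordinates of $s$, and put $M(s)=\max s-\bar s$. This function is well defined on $V$, and $M(s)\ge\|s\|/m$. Let
$$\gamma=\min_{x\in\Delta}\overline{c(x)}>0,\qquad C=\max_ic_i(1),$$
and choose $\delta\in(0,1]$ with $c_i(\delta)\le\gamma/2$ for all $i$.

Let $\Phi$ be $\delta$-greedy and $G(s)=s+c(\Phi(s))$. If $s_i\ge\min s+1$, then $G(s)_i\le\max s+\gamma/2$. Otherwise $G(s)_i\le\bar s+1+C$. The mean increases by at least $\gamma$, so
$$M(G(s))\le\max\{M(s)-\gamma/2,\ 1+C\}.$$
Hence, for all large $k$, the compact set $Y=\{M\le1+C\}$ is mapped into itself by $G_{a_k}$, and every compact set is mapped into $Y$ by some iterate.

*Limit segments.* Fix $\varepsilon>0$ and $n\ge1$. Let $\mathcal Z_n$ be the set of sequences $(s_0,\dots,s_n)\in Y^{n+1}$ for which there are $x_t\in\Delta$ with
$$s_{t+1}=s_t+c(x_t),\qquad\operatorname{supp}x_t\subset\operatorname{argmin}s_t\qquad(0\le t<n).$$
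Let $W_n$ be the number of words $(\operatorname{supp}x_t)_{t<n}$ that arise in this way. We measure the distance between sequences by the largest distance between corresponding terms.

Choose a finite $\varepsilon/4$-net $E$ of $Y$, independent of $n$. Starting from a point of $E$ and applying the maps $P_A$ backward along one of these words, we obtain at most $|E|W_n$ *model sequences*. By (4) and (3), every element of $\mathcal Z_n$ is within $\varepsilon/4$ of a model sequence.

For large $k$, every orbit segment $(s_0,\dots,s_n)$ of $G_{a_k}$ in $Y$ is within $\varepsilon/4$ of an element of $\mathcal Z_n$. Otherwise, take a sequence of offending segments with $k\to\infty$, and pass to a subsequence along which the segments and their flows converge. By Lemma 3.2, each limit flow vanishes at the nonminimal coordinates of the corresponding limit point. So the limit segment belongs to $\mathcal Z_n$, a contradiction.

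*Counting.* Take $k$ this large and a compact invariant set $X$, and choose $j$ with $G_{a_k}^j(X)\subset Y$. Partition $X$ into finitely many pieces, say $J$, on each of which the iterates up to time $j$ vary by at most $\varepsilon$. After time $j$, cut each orbit into blocks of $n$ steps, and assign to each block a model sequence within $\varepsilon/2$ of it. Two orbits that start in the same piece and have the same models stay within $\varepsilon$ of each other. Hence
$$\operatorname{sep}(X,j+rn,\varepsilon)\le J(|E|W_n)^r\quad\text{for all }r,$$
and so $h_\varepsilon(G_{a_k})\le\frac1n\log(|E|W_n)$. Letting $k\to\infty$, then $n\to\infty$, then $\varepsilon\to0$, we obtain
$$H^+\le\liminf_{n\to\infty}\frac1n\log W_n. \tag{13}$$
Since $W_n\le(2^m-1)^n$, this proves (a).

For (b), let $c_i(x_i)=x_i/b_i$. The linear function $\psi(s)=b_1\big(s_1-\sum_ib_is_i\big)$ is well defined on $V$, and $\psi(s+c(x))-\psi(s)=x_1-b_1$ for $x\in\Delta$. It is bounded on $Y$. So there is $C'$, independent of $n$, such that $\sum_{t<n}(x_t)_1\ge nb_1-C'$ along every element of $\mathcal Z_n$. Resource $1$ is therefore missing from at most $n(1-b_1)+C'$ of the supports, and
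$$W_n\le2^{(m-1)n}\sum_{j\le n(1-b_1)+C'}\binom nj .$$
Since $1-b_1<1/2$, the sum has exponential growth rate $-b_1\log b_1-(1-b_1)\log(1-b_1)$. Now (13) gives (b). ∎

### S6. Identical resources

*Proof of Theorem 3.8(c).* Let $c_i(x_i)=mx_i$, and represent points of $V$ by vectors $y$ with $\min y=0$. For nonempty $A$ put
$$Z=\frac1m\sum_iy_i,\qquad Z_A=\frac1m\sum_{i\in A}y_i,\qquad\alpha=\frac{|A|}m,\qquad d=-L_A(y)=\frac{1-Z_A}\alpha .$$
By (5), $K=\{Z<1\}$. The set $A$ is admissible exactly when $d>0$. In that case $P_A(y)$ is represented by the vector equal to $0$ on $A$ and to $y_i+d$ elsewhere. Its mean is $Z'=Z-1+d$.

Let $n=m^2$ and $\ell=\lceil m^{1/4}\rceil$. Choose independent random sets $B_1,\dots,B_{n+1}$. Each contains each resource independently with probability $\theta$, where $\theta=1/2$ for the first $n$ sets and $\theta=3/4$ for the last. Starting from $0$, apply $P_{B_1},P_{B_2},\dots$ for as long as the sets are nonempty and admissible.

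Call a point *good* if $Z\le1.1$ and $\max y\le3\ell$. Call a step *typical* if $|\alpha-\theta|\le0.01$ and $|Z_A-\theta Z|\le0.01$. Hoeffding's inequality [11] states that the mean of $m$ independent variables with values in $[0,M]$ differs from its expectation by more than $t$ with probability at most $2e^{-2mt^2/M^2}$. So, given the past, a step from a good point fails to be typical with probability at most $4\exp(-10^{-5}m/\ell^2)$. The probability that some resource is missing from $\ell$ consecutive sets among $B_1,\dots,B_n$ is at most $mn2^{-\ell}$.

By the union bound, for large $m$ the following holds with probability at least $1/2$: no resource is missing for that long, and every step taken from a good point is typical. We work on this event.

A typical step from a good point with $\theta=1/2$ satisfies
$$|d-(2-Z)|=\frac{\big|(Z/2-Z_A)+(1/2-\alpha)(2-Z)\big|}{\alpha}\le\frac{0.03}{0.49}<0.1 .$$
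Hence $0.8<d<2.1$ and $Z'<1.1$. Each coordinate of the new point is a sum of fewer than $\ell$ such values of $d$, so it is at most $3\ell$. By induction, the first $n$ steps are admissible and lead to good points.

In the last step $Z_A\le0.835$, so $d>0$. Also $d\le(1.01-0.75Z)/0.74\le1.37-Z$, so $Z'\le0.37$. Thus the last point lies in $K$, and the path closes up to a loop of length $n+2$.

At least half of the $2^{mn}$ equally likely words $(B_1,\dots,B_n)$ therefore extend to such a loop, and distinct words give distinct loops. By Lemma S1,
$$H^-\ge\frac{m^3-1}{m^2+2}\log2\ge m\log2-\frac2m.\qquad∎$$

### S7. Two resources

Normalize $c_1(1)=1-b$ and $c_2(1)=b$, and identify $V$ with $\mathbb R$ by $s=s_1-s_2$.

*Proof of Theorem 3.9.* *Lower bound.* We have $s\to s+1-b$ for $s<0$ and $s\to s-b$ for $s>0$, and $K=(-b,1-b)$. Let $y_j$ be the point of $[-b,1-b)$ congruent to $jb$ modulo $1$. Let $q$ be the reduced denominator of $b$, or any integer $q\ge2$ if $b$ is irrational.

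For $1\le j\le q-2$, neither $jb$ nor $(j+1)b$ is an integer. Hence $y_j\in K\setminus\{0\}$ and $y_j\to y_{j-1}$. Together with $0\to0$, this gives a loop of each length $1,\dots,q-1$ that does not visit $0$ in between.

The number of loops of length $n$ is therefore at least the number $u_n$ of ways to write $n$ as an ordered sum of integers from $\{1,\dots,q-1\}$. The recursion $u_n=u_{n-1}+\dots+u_{n-q+1}$, with $u_0=1$ and $u_n=0$ for $n<0$, gives $\lambda_q^{n-q+2}\le u_n\le\lambda_q^n$ for $n\ge0$. By Lemma S1, $H^-\ge\log\lambda_q$. For irrational $b$, let $q\to\infty$.

*Upper bound for one type and linear costs.* After a translation of $s$, the map is
$$G(s)=s+\varphi(s)-b,\qquad\varphi(s)=\frac1{1+e^{as}} .$$
Let $a$ be large. Since $G'=1-a\varphi(1-\varphi)$, the map decreases on an interval $[-\kappa,\kappa]$ and increases on either side of it. Here $1/a\le\varphi(\kappa)\le2/a$ and $0<\kappa\le(\log a)/a$. Put $\theta=\kappa+\varphi(\kappa)$ and
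$$I=[\alpha,\beta]=[G(\kappa),G(-\kappa)]=[-b+\theta,\ 1-b-\theta].$$
This interval contains $[-\kappa,\kappa]$ in its interior.

For $s\ge\kappa$ we have $\alpha\le G(s)\le s-b+2/a$. For $s\le-\kappa$ we have $s+1-b-2/a\le G(s)\le\beta$. So $G(I)\subset I$, and every compact set is mapped into $I$ by some iterate. Hence $h(G)=h(G|_I)$.

By [17], the entropy of a continuous piecewise monotone interval map is the exponential growth rate of the number of monotone pieces of its iterates. Every turning point of $G^n$ is a preimage of $\pm\kappa$ of order less than $n$, so it suffices to count these preimages in $I$.

Put $\mathsf M=(-\kappa,\kappa)$ and $\mathsf O=I\setminus\mathsf M$. We have
$$G(\alpha)-G(\beta)=\alpha-\beta+\varphi(\alpha)-\varphi(\beta)>\alpha-\beta+\varphi(-\kappa)-\varphi(\kappa)=2\kappa>0 .$$
So the images $[G(\alpha),\beta]$ and $[\alpha,G(\beta)]$ of the two components of $\mathsf O$ are disjoint. Thus $G$ is injective on $\mathsf O$ as well as on $\mathsf M$. A preimage of order $n$ of a given point is therefore determined by its itinerary, a word of length $n$ in the letters $\mathsf M$ and $\mathsf O$. This gives $h(G)\le\log2$, which settles the irrational case.

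Now let $b$ have reduced denominator $q$. We claim that for large $a$ no itinerary contains the block $\mathsf O^{q-1}\mathsf M$. As in [4], we compare exponentially small errors with $1/a$. Suppose that $s_0,\dots,s_{q-1}$ is an orbit segment with this itinerary. Modulo $1$, the point $G(s)$ differs from $s-b$ by at most $\varphi(|s|)$, which is at most $2/a$ on $\mathsf O$. So for $1\le j\le q-1$, the point $s_{q-1-j}$ is within $\kappa+2q/a$ of $jb+\mathbb Z$. For large $a$ it follows that $|s_{q-1-j}|\ge1/(2q)$.

Each error is then in fact at most $e^{-a/(2q)}$. Hence the distance from $s_0$ to $(q-1)b+\mathbb Z=-b+\mathbb Z$ is at most $\kappa+qe^{-a/(2q)}<\theta$. This contradicts $s_0\in I$ and proves the claim.

Every itinerary is thus a concatenation of blocks $\mathsf O^j\mathsf M$ with $0\le j\le q-2$, followed by a string of letters $\mathsf O$. There are at most $u_0+\dots+u_n\le(n+1)\lambda_q^n$ such words of length $n$. So $h(G)\le\log\lambda_q$ for large $a$. ∎

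*Proof of Theorem 3.10.* Let $\Omega=(-\frac12,\frac12)\setminus\{0\}$ with Lebesgue measure. Put $\sigma(u)=1/(1+e^{-u})$ and $\xi_1(\omega)=\sigma(\omega^{-3})$. Then
$$G_a(s)=s+\varphi(s)-\tfrac12,\qquad\varphi(s)=\int\sigma\big(\omega^{-3}-a(\omega)s\big)\,d\omega .$$

*A target map.* Fix $k\ge1$ and let $N=2k+1$. Define $g(u)=-Nu$ on $[-1/N,0]$ and $g(u)=-\operatorname{dist}(u,\frac2N\mathbb Z)$ on $[0,1]$. All slopes of $g$ are at most $1$. So $\psi(u)=g(u)-u+2$ is continuous and nonincreasing on $[-1/N,1]$, and its values lie in $[0,4]$.

Extend $\psi$ to a continuous nonincreasing function on $\mathbb R$, equal to $4$ for $u\le-2$ and to $0$ for $u\ge2$. Extend $g$ by $g(u)=u+\psi(u)-2$. The generalized inverse $\tau\colon(0,4)\to[-2,2]$ of $\psi$ is measurable, and the set $\{\tau>u\}$ has measure $\psi(u)$ for every $u$.

*The rates.* For small $\delta>0$ put
$$a(\omega)=\begin{cases}\delta^{-1},&-2\delta<\omega<0,\\[2pt] \omega^{-3}\big/\big(\tfrac14+\delta\tau(\omega/\delta)\big),&0<\omega<4\delta,\\[2pt] \delta^{-4},&\text{otherwise.}\end{cases}$$
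Then $a\ge\delta^{-1}$ everywhere. We estimate the contributions of the three groups to $\varphi(s)$ as $\delta\to0$, uniformly for $-1\le s\le-\frac18$ and for $s=\frac14+\delta u$ with $|u|\le3$.

- In the first group, the argument of $\sigma$ is at most $-(2\delta)^{-3}+\delta^{-1}$. The contribution is $o(\delta)$.
- In the second group, for $s<0$, the argument is at least $(4\delta)^{-3}$, and the contribution is $4\delta+o(\delta)$. For $s=\frac14+\delta u$, the argument equals $\delta a(\omega)(\tau(\omega/\delta)-u)$, where $\delta a(\omega)\to\infty$ uniformly. Since $\psi$ is uniformly continuous, the contribution is $\delta\psi(u)+o(\delta)$.
- In the third group, $|\omega^{-3}|\le\delta^{-3}$ and $a|s|\ge\delta^{-4}/8$. The contribution is $1-6\delta+o(\delta)$ for $s<0$, and $o(\delta)$ for $s>0$.

Thus $\varphi(\frac14+\delta u)=\delta\psi(u)+o(\delta)$, and $\varphi=1-2\delta+o(\delta)$ on $[-1,-\frac18]$. It follows that
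$$G_a\big(\tfrac14+\delta u\big)=-\tfrac14+\delta\big(u+\psi(u)\big)+o(\delta),\qquad G_a^2\big(\tfrac14+\delta u\big)=\tfrac14+\delta g(u)+o(\delta).$$

*A horseshoe.* We have $g([0,1])=[-1/N,0]$. So in the coordinate $u$, the map $G_a^4$ converges uniformly on $[0,1]$ to $g^2(u)=N\operatorname{dist}(u,\frac2N\mathbb Z)$. The $k$ intervals $[(2j-1)/N,\,2j/N]$, $1\le j\le k$, are disjoint and lie in $(0,1)$. The map $g^2$ sends the endpoints of each of them to $1$ and $0$.

Choose $\delta\le1/k$ so small that the image of each of these intervals under $G_a^4$ covers all of them, and call the resulting rate function $a_k$. The points that stay in these intervals under all iterates of $G_{a_k}^4$ form a compact set, on which $G_{a_k}^4$ has the full shift on $k$ symbols as a factor. The union of this set with its first three images under $G_{a_k}$ is compact and invariant. Hence $h(G_{a_k})\ge\frac14\log k$, while $a_k\ge k$ everywhere. ∎
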